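# Optimal Accuracy of Control-Affine Extremum Seeking Approximations of RMSProp

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately continuous-time RMSProp can be tracked by an extremum seeking system with fixed $C^2$ vector fields and inputs of amplitude $M$. The known scheme, based on second-order Lie brackets, has an error of order $M^{-1/2}$. We construct a scheme with the same number of states whose error is $O(M^{-1})$ for $C^2$ costs on bounded time intervals. This order is optimal when the error is measured from the initial time. For one decision variable, the scheme gives an exact first-order Lie bracket realization of RMSProp. For two or more, no such realization exists in any state dimension, and every Lie bracket approximation that realizes RMSProp has a worst-case error of at least order $M^{-1/2}$ in its full state. The new scheme avoids this bound because its internal states oscillate without converging.

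## I. INTRODUCTION

RMSProp [2] divides each component of the gradient by the root of a moving average of its square. In extremum seeking control (ESC), where only values of the cost are measured, these squares are the main obstacle. At first order, the Lie bracket approach [5], [6] produces only vector fields that are affine in the gradient.

McNamee and Nili Ahmadabadi [4] filter a gradient estimate before squaring it, so their limit system is RMSProp with additional filter states. Grushkovskaya and Ebenbauer [1] gave a scheme whose Lie bracket system is RMSProp itself. It excites second-order brackets with inputs of amplitude $M\sim\omega^{2/3}$, where $\omega$ is the dither frequency. Its oscillations and its estimated error are of order $\omega^{-1/3}\sim M^{-1/2}$. Such a loss is typical of higher-order designs [7]–[9], whereas first-order designs have $M\sim\omega^{1/2}$ and an error of order $M^{-1}$. The other two schemes in [1] are of first order, but follow modified dynamics.

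We ask whether one must choose between the original RMSProp dynamics and first-order accuracy. Our contributions concern control-affine systems with fixed $C^2$ vector fields and $n$ decision variables.

First, within a class of diagonal step-size rules, we characterize those that a first-order Lie bracket system of any dimension can reproduce (Theorem 1). RMSProp is among them if and only if $n=1$.

Second, for every $n$, we construct a system with $2n$ states and $M=O(\omega^{1/2})$ that tracks RMSProp with error $O(\omega^{-1/2})$, for $C^2$ costs on bounded time intervals (Theorem 2). With additional states and switched inputs, the error $O(M^{-1})$ is attainable for every optimizer that is polynomial in the gradient with $C^2$ coefficients (Theorem 3).

Third, we prove two lower bounds, both on quadratic costs. For $n\ge2$, a system whose full state tracks a realization of RMSProp from an open set of initial data has an error of at least order $M^{-1/2}$ (Theorem 4). Even if only the decision variable is tracked, from the initial time on, the error is at least of order $M^{-1}$ (Theorem 5).

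Several ingredients come from earlier work. Removing the derivative of an input by a change of state goes back to [11]. The cost and a primitive of the step size are also combined in the Lyapunov function of [12]. Placing the cost in the phase of the dither is due to [10], and approximating gradients by compositions of maps is studied in [15]. The proof of Theorem 4 applies an estimate of the kind used in nonholonomic motion planning [13] to an ensemble [14] of costs.

Section II treats exact realizations, Section III the ESC algorithms, and Section IV the lower bounds. All proofs are collected in the Appendix.

*Notations:* $\nabla_iJ=\partial J/\partial x_i$; $e_i$ is the $i$-th unit vector; $B_\rho(q)$ is the closed Euclidean ball; $\langle\cdot\rangle$ is the mean over $\theta\in[0,2\pi]$; $[f,g]=Dg\,f-Df\,g$; $f^x$ is the $x$-component of $f$.

## II. RMSPROP-LIKE ALGORITHMS WITH FIRST-ORDER REALIZATIONS

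The reference system is continuous-time RMSProp [3],
$$
\dot x_i=-\frac{\alpha_i\nabla_iJ(x)}{\sqrt{v_i+\epsilon}},\qquad \dot v_i=\beta_i\big(\nabla_iJ(x)^2-v_i\big),\qquad i=1,\dots,n, \tag{1}
$$
with $\alpha_i,\beta_i,\epsilon>0$. We consider extremum seeking systems
$$
\dot{\bar z}=\sum_j u_j(t)f_j\big(\bar z,J(\bar x)\big),\qquad \bar z=(\bar x,\bar s)\in\mathbb R^n\times\mathbb R^N, \tag{2}
$$
where $N$ is arbitrary. The finitely many $C^2$ maps $f_j(z,y)$ depend neither on $J$ nor on the required accuracy. The inputs are measurable, independent of $J$, and satisfy $|u_j|\le M$. A drift corresponds to $u_0\equiv1$.

A first-order Lie bracket system is the sum of a drift and a linear combination of brackets $[f_j,f_l]$. By the chain rule, it has the form
$$
\dot z=a\big(z,J(x)\big)+B\big(z,J(x)\big)\nabla J(x),\qquad a,B\in C^1. \tag{3}
$$

Our negative results use only the family $\mathcal Q$ of costs $J(x)=\frac12\|x-x^*\|^2+J^*$. A member of $\mathcal Q$ is determined by its value and gradient at any one point, and these can be prescribed freely. On $\mathcal Q$, a Lie bracket system of any order with sufficiently smooth vector fields has the form
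$$
\dot z=G\big(z,J(x),\nabla J(x)\big),\qquad G\in C^1. \tag{4}
$$

We say that (4) *realizes* an optimizer at $(x^0,v^0)$ if there are $z^0=(x^0,s^0)$, $y^0\in\mathbb R$ and a nonempty open set $P\subseteq\mathbb R^n$ with the following property. For every $J\in\mathcal Q$ with $J(x^0)=y^0$ and $\nabla J(x^0)\in P$, the solutions starting at $z^0$ and at $(x^0,v^0)$ have the same $x$-component for small $t\ge0$. No relation between $s$ and $v$ is prescribed.

Consider the optimizers
$$
\dot x=-K(v)\nabla J(x),\qquad \dot v=V\big(v,\nabla J(x)\big), \tag{5}
$$
where $v$ ranges over an open subset of $\mathbb R^\ell$ and $K=\operatorname{diag}(k_1,\dots,k_n)$.

**Theorem 1.** *Let $k=(k_1,\dots,k_n)$ be smooth, with positive entries and injective Jacobian. Let $V(v,p)$ be smooth, and real analytic in $p\in\mathbb R^n$. Consider the condition*
$$
V(v,p)=V_0(v)+V_1(v)p+V_2(v)\,p^\top K(v)p\quad\text{for all }p. \tag{6}
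$$

1. *If $V(v^0,\cdot)$ is not of the form (6), then no system (3), of any dimension, realizes (5) at $(x^0,v^0)$.*
2. *If (6) holds for all $v$, then (5) is realized at each point by a first-order Lie bracket system with $N=\ell$.*

*In particular, RMSProp has a first-order Lie bracket realization if and only if $n=1$.*

Along (5), $\nabla J^\top K\nabla J=-\frac{d}{dt}J$. Thus the only nonlinear function of the gradient that a first-order realization can use for adaptation is the rate of decrease of the cost. For example, the variant of RMSProp with one common step size, driven by $\|\nabla J\|^2$, satisfies (6) for every $n$.

## III. ESC ALGORITHMS WITH FIRST-ORDER ACCURACY

### A. Extremum seeking system for RMSProp

Put $r_i=\sqrt{v_i+\epsilon}$, $c_i=\beta_i/(2\alpha_i)$ and $h_i(r)=\beta_i(r^2-\epsilon)/(2r)$. In the variables $q=(x,r)$, system (1) reads
$$
\dot x_i=-\frac{\alpha_i\nabla_iJ(x)}{r_i},\qquad \dot r_i=c_i\frac{\alpha_i\nabla_iJ(x)^2}{r_i}-h_i(r_i). \tag{7}
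$$

*a) Main idea.* Let $n=1$. Then $\frac d{dt}J=-\alpha J'^2/r$, so the squared derivative cancels from the equation for $s=r+cJ(x)$. RMSProp is therefore equivalent to
$$
\dot x=-\frac{\alpha J'(x)}{s-cJ(x)},\qquad \dot s=-h\big(s-cJ(x)\big). \tag{8}
$$
This is the first-order Lie bracket system of
$$
\dot{\bar x}=\sqrt{\frac{2\alpha\omega}{\bar s-cJ(\bar x)}}\,\cos\big(\omega t+J(\bar x)\big),\qquad \dot{\bar s}=-h\big(\bar s-cJ(\bar x)\big). \tag{9}
$$

*b) Multi-variable case.* For $n\ge2$, the decrease of $J$ reveals only the sum $\sum_j\alpha_j(\nabla_jJ)^2/r_j$. To separate its terms, we modulate the speed of the $j$-th coordinate by a signal $d_j^2$ and demodulate with signals $\chi_i$. Both run on the intermediate time scale $\theta=\sqrt\omega\,t$:
$$
\begin{aligned}
\dot{\bar x}_i&=\sqrt{2\alpha_i\kappa_i\omega/\bar r_i}\;d_i(\theta)\cos\big(\kappa_i\omega t+J(\bar x)\big),\\
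\dot{\bar s}_i&=\sqrt\omega\,c_i\chi_i'(\theta)J(\bar x)-d_i(\theta)^2h_i(\bar r_i),\\
\bar r_i&:=\bar s_i-c_i\chi_i(\theta)J(\bar x).
\end{aligned} \tag{10}
$$
The state is $(\bar x,\bar s)\in\mathbb R^{2n}$, and the measured signal is never differentiated. We write $\bar q=(\bar x,\bar r)$. Any initial value of $\bar r$ can be set using the initial measurement of $J$.

**Assumption 1** (Dithers). *The functions $d_i,\chi_i\in C^2(\mathbb R)$ are $2\pi$-periodic, $\kappa_i$ are positive integers, and for all $i$ and all $j\ne i$:*

- *$\langle d_i^2\rangle=\langle\chi_id_i^2\rangle=1$ and $\langle\chi_id_j^2\rangle=0$;*
- *$\kappa_i\ne\kappa_j$ or $d_id_j\equiv0$.*

One choice is $\kappa_i=i$, $d_i=\sqrt2\cos i\theta$, $\chi_i=2\cos2i\theta$, which requires no search for non-resonant frequencies. For $n=1$, the choice $\kappa=d=\chi=1$ gives (9).

**Assumption 2** (Cost function). *The point $x^*$ is the unique minimizer and the unique critical point of $J$ in its domain.*

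**Theorem 2.** *Let $J\in C^2(\mathcal D)$ on an open set $\mathcal D\subseteq\mathbb R^n$, and let Assumption 1 hold.*

1. *For every compact $\mathcal S\subset\mathcal D\times(0,\infty)^n$ and every $T>0$, there are $C,\omega_0>0$ with the following property. If $\omega\ge\omega_0$ and a solution $q$ of (7) stays in $\mathcal S$ on $[t_0,t_0+T]$, then the solution of (10) with $\bar q(t_0)=q(t_0)$ exists on this interval and satisfies*
$$
\|\bar q(t)-q(t)\|\le C\omega^{-1/2}. \tag{11}
$$
*The constants depend on $J$ only through bounds on $\nabla J$ and $\nabla^2J$ near $\mathcal S$.*
2. *Under Assumption 2, the point $q^*=(x^*,\sqrt\epsilon,\dots,\sqrt\epsilon)$ is locally practically uniformly asymptotically stable [5] in the variables $\bar q$.*
3. *If, in addition, $\nabla^2J(x^*)$ is positive definite, then (11) holds for all $t\ge t_0$ and large $\omega$, uniformly for $q(t_0)$ in a neighborhood of $q^*$.*

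**Remark 1.** A second choice of dithers puts (10) in the class (2). Take $d_i$ with pairwise disjoint supports and $\langle d_i^2\rangle=1$. Let $\chi_i$ equal $1$ on the support of $d_i$ and $0$ on the other supports, and let all $\kappa_i=1$.

Every term of (10) containing $\bar r_i$ has a factor $d_i$, so $\bar r_i$ can be replaced there by $R_i=\varrho(\bar s_i-c_iy)$, where $y=J(\bar x)$. Here $\varrho$ is smooth, positive, and equal to the identity on $[\sqrt\epsilon/2,\infty)$. For $v(t_0)\ge0$ and large $\omega$, estimate (11) shows that this does not change the solution. The vector fields are then
$$
R_i^{-1/2}\cos y\;e_i,\qquad R_i^{-1/2}\sin y\;e_i,\qquad y\,e_{n+i},\qquad h_i(R_i)\,e_{n+i},
$$
and $M$ is of order $\omega^{1/2}$. Hence the error in (11) is $O(M^{-1})$.

### B. Extremum seeking systems for other optimizers

With additional states and switched inputs, the same accuracy is available for all systems
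$$
\dot q=\sum_{|\mu|\le\nu}F_\mu(q)\,\nabla J(x)^\mu,\qquad q=(x,v), \tag{12}
$$
where $\mu$ is a multi-index and $v$ has any dimension. Continuous-time Adam without bias correction is an example with $\nu=2$.

**Theorem 3.** *Let $F_\mu\in C^2$. There is a system (2) with state $(\bar q,\sigma)$, $\sigma\in\mathbb R^\nu$, and piecewise constant inputs for each $M\ge1$, with the following property. For every $J\in C^2$ and every solution $q$ of (12) on $[0,T]$, the solution starting at $(q(0),0)$ satisfies $\max_{[0,T]}\|\bar q-q\|=O(M^{-1})$ as $M\to\infty$.*

## IV. LOWER BOUNDS

### A. Systems whose full state converges

In a Lie bracket approximation, the full state follows a limit system from an open set of initial conditions. For $n\ge2$, no design of this kind improves the order $M^{-1/2}$ of [1], whatever its dithers, coordinates or number of states.

**Theorem 4.** *Let $n\ge2$, and let (4) realize RMSProp at some point, with data $z^0,y^0,P$. Let $\mathcal W$ be an open box on which $G$ and the $f_j$ are defined, containing $(z^0,y^0,p)$ for some $p\in P$. For every $T>0$ there are $c_0,\delta_0>0$, independent of the inputs, such that the following holds for $0<\delta\le\delta_0$.*

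*Suppose that, for all $J\in\mathcal Q$ and all common initial states with $(z,J(x),\nabla J(x))\in\mathcal W$, the solutions of (2) and (4) satisfy $\|\bar z(t)-z(t)\|\le\delta$ as long as $t\le T$ and $(z,J(x),\nabla J(x))$ remains in $\mathcal W$. Then*
$$
M\delta^2\ge c_0 .
$$

System (9) shows that the condition $n\ge2$ is necessary. For $n\ge2$, system (10) escapes the bound because $\bar s_i$ contains the term $c_i\chi_i(\theta)J(\bar x)$, whose amplitude does not decrease with $\omega$. The controller knows this term and subtracts it exactly.

### B. Arbitrary systems

The second bound places no requirement on the behavior of the internal states. Consider the costs $J_\pm(x)=\frac12\|x-x^0\|^2\pm(x_1-x_1^0)$ in $\mathcal Q$, which have the same value at $x^0$.

**Theorem 5.** *Let a system $\dot{\bar z}=f(t,\bar z,J(\bar x))$ of any dimension start at the same state $(x^0,s^0)$ for $J_+$ and $J_-$. Suppose that, for both costs, $\bar x$ stays within $\delta\le1$ on $[0,T]$ of the $x$-component of the solution of (1) starting at $(x^0,v^0)$, $v^0\ge0$. Let $L\ge1/T$ satisfy*
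$$
\|f(t,z,y)-f(t,z',y')\|\le L\big(\|z-z'\|+|y-y'|\big)
$$
*on a set containing both curves $(\bar z,J_\pm(\bar x))$ for $t\le1/L$. Then*
$$
\delta\ge\tfrac17\big(1-e^{-k_0/L}\big),\qquad k_0=\frac{\alpha_1}{\sqrt{\max\{v_1^0,1\}+\epsilon}}. \tag{13}
$$
*In particular, for a system (2) with a fixed initial state, $\delta\ge c_0/M$ for all $M\ge1$, where $c_0>0$ is independent of the inputs.*

By Remark 1, system (10) attains this order.

## V. CONCLUSIONS

Among control-affine extremum seeking systems with fixed vector fields, the optimal order of the error in tracking RMSProp from the initial time is $M^{-1}$. It is attained without adding states or changing the update rule. For one variable, an ordinary first-order Lie bracket approximation suffices. For several variables, Lie bracket approximations are limited to $M^{-1/2}$ in their full state, and (10) improves on this by letting its internal states oscillate.

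We have not optimized the dependence of the constants on $n$ and $\epsilon$. The lower bounds do not address steady-state accuracy after a transient. All results assume exact measurements, and in (10) measurement noise would enter $\bar r$ directly.

## APPENDIX

### A. Proof of Theorem 1

*Step 1. Necessity.* Suppose that (3) realizes (5) at $(x^0,v^0)$. Put $y=J(x)$ and $p=\nabla J(x)$. For $J\in\mathcal Q$, the common trajectory satisfies $\dot p=\dot x=-Kp$ and $\dot y=-p^\top Kp$. Differentiating the $x$-equation of (3) at $t=0$ gives
$$
\ddot x=\partial_z(a^x+B^xp)\,(a+Bp)-(\partial_ya^x+\partial_yB^x\,p)\,p^\top Kp-B^xKp .
$$
All coefficients are evaluated at $z^0,y^0,v^0$, so they do not depend on $p$. System (5) gives $\ddot x_i=-p_i\,Dk_i\,V(v^0,p)+k_i^2p_i$. Hence, for $p\in P$,
$$
p_i\,Dk_i\,V(v^0,p)=\Lambda_i(p)\,p^\top Kp+\Pi_i(p), \tag{14}
$$
where $\Lambda_i$ is a linear form and $\Pi_i$ is a polynomial of degree at most two. By analyticity, (14) holds on $\mathbb R^n$.

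The right-hand side of (14) vanishes on the hyperplane $p_i=0$, and so does each of its homogeneous parts. Since $K$ is positive definite, both $\Lambda_i$ and $\Pi_i$ vanish there and are therefore divisible by $p_i$. Thus $Dk_i\,V(v^0,p)$ is an affine function of $p$ plus a constant multiple of $p^\top Kp$. Applying a left inverse of $Dk(v^0)$ gives (6) at $v^0$.

*Step 2. Sufficiency.* Let (6) hold. Its coefficients are smooth, since they are determined by $K$ and the $p$-derivatives of $V$ at $p=0$. Along (5),
$$
\dot v=V_0+V_1\nabla J-V_2\,\dot y .
$$
Let $\Phi_\tau$ be the local flow of $V_2$, and put $s=\Phi_{y-y^0}(v)$. Since $D\Phi_\tau V_2=V_2\circ\Phi_\tau$, the terms with $\dot y$ cancel:
$$
\dot s=D\Phi_{y-y^0}(v)\,\big(V_0(v)+V_1(v)\nabla J\big),\qquad v=\Phi_{y^0-y}(s).
$$
So $z=(x,s)$ locally satisfies (3), with $a$ and $B$ depending only on $(s,y)$. Define
$$
f_{i1}=e_i,\qquad f_{i2}=\int_{y^0}^yB(s,\tau)e_i\,d\tau,\qquad i=1,\dots,n.
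$$
After the substitution $y=J(x)$, these fields satisfy $[f_{i1},f_{i2}]=Be_i\nabla_iJ$. Hence the system is $\dot z=a+\sum_i[f_{i1},f_{i2}]$.

*Step 3. RMSProp.* For (1), the Jacobian $Dk$ is invertible, and the quadratic part of the $i$-th component of $V$ is $\beta_ip_i^2$. This is a multiple of the positive definite form $p^\top Kp$ exactly when $n=1$. ∎

### B. Proof of Theorem 2

*Step 0. Setting.* Put $\lambda=\sqrt\omega\ge1$. Choose $\rho_0>0$ such that the closed $2\rho_0$-neighborhood $\mathcal S'$ of $\mathcal S$ lies in $\mathcal D\times(0,\infty)^n$. We work on the maximal interval $I=[t_0,t_1]\subseteq[t_0,t_0+T]$ on which $\|\bar q-q\|\le\rho_0$. All $O(\cdot)$ bounds are uniform in $t\in I$, $t_0$, $q$ and large $\lambda$. They involve $J$ only through bounds on $\nabla J$ and $\nabla^2J$ over $\mathcal S'$.

Write $y=J(\bar x)$, $g=\nabla J(\bar x)$, $b_i=d_i(\theta)\sqrt{\alpha_i/\bar r_i}$ and $\varphi_i=\kappa_i\lambda^2t+y$. Then (10) gives
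$$
\dot{\bar x}_i=\lambda\sqrt{2\kappa_i}\,b_i\cos\varphi_i,\qquad
\dot y=\lambda\sum_j\sqrt{2\kappa_j}\,g_jb_j\cos\varphi_j,\qquad
\dot{\bar r}_i=-c_i\chi_i\dot y-d_i^2h_i(\bar r_i). \tag{15}
$$
In particular, $\dot{\bar q}$ and $\dot y$ are $O(\lambda)$.

*Step 1. Fast oscillations.* Write $U\simeq W$ if $\int_{t_0}^t(U-W)=O(\lambda^{-1})$ on $I$. Call a factor $A$ *admissible* if it is a fixed $C^1$ function of $(\theta,\bar q)$ that is $2\pi$-periodic in $\theta$. Then $A=O(1)$ and $\dot A=O(\lambda)$.

Let $\psi$ be $\varphi_i$, or $\varphi_i+\varphi_j$, or $\varphi_i-\varphi_j$ with $\kappa_i\ne\kappa_j$. Then $Ae^{\mathrm i\psi}=\tilde Ae^{\mathrm im\lambda^2t}$ with an integer $m\ne0$, $\tilde A=O(1)$ and $\dot{\tilde A}=O(\lambda)$. Integration by parts gives $Ae^{\mathrm i\psi}\simeq0$. By the second part of Assumption 1, it follows that
$$
A\sin\varphi_i\simeq0,\qquad Ab_ib_j\sin\varphi_i\cos\varphi_j\simeq0,\qquad
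Ab_ib_j\cos\varphi_i\cos\varphi_j\simeq\begin{cases}\frac12Ab_i^2,&i=j,\\0,&i\ne j.\end{cases} \tag{16}
$$

*Step 2. Corrected variables.* Define $\hat q=(\hat x,\hat r)$ by
$$
\hat x_i=\bar x_i-\lambda^{-1}\sqrt{2/\kappa_i}\;b_i\sin\varphi_i,\qquad \hat r_i=\bar s_i-c_i\chi_iJ(\hat x).
$$
Then $\hat q-\bar q=O(\lambda^{-1})$, so for large $\lambda$ both points lie in $B_{2\rho_0}(q(t))\subseteq\mathcal S'$. From (15),
$$
\dot{\hat x}_i=-\lambda^{-1}\sqrt{2/\kappa_i}\,\big(\dot b_i\sin\varphi_i+b_i\dot y\cos\varphi_i\big),
$$
$$
\dot b_i=\lambda d_i'\sqrt{\alpha_i/\bar r_i}+\frac{c_i\chi_ib_i}{2\bar r_i}\,\dot y+O(1).
$$
Hence $\dot{\hat x}=O(1)$. Insert the expression for $\dot y$ and multiply by an admissible $A$. The first two relations in (16) remove the term with $\dot b_i$, and the third gives
$$
A\,\dot{\hat x}_i\simeq-A\,b_i^2g_i . \tag{17}
$$

Next, by (10),
$$
\dot{\hat r}_i=\lambda c_i\chi_i'\big(J(\bar x)-J(\hat x)\big)-c_i\chi_i\nabla J(\hat x)^\top\dot{\hat x}-d_i^2h_i(\bar r_i).
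$$
Taylor's formula gives $\nabla J(\hat x)=g+O(\lambda^{-1})$ and
$$
\lambda\big(J(\bar x)-J(\hat x)\big)=\sum_j\sqrt{2/\kappa_j}\,g_jb_j\sin\varphi_j+O(\lambda^{-1}).
$$
Therefore $\dot{\hat r}=O(1)$. Using (16) with $A=\chi_i'g_jb_j$ and (17) with $A=\chi_ig_j$, we obtain
$$
\dot{\hat r}_i\simeq c_i\chi_i\sum_jb_j^2g_j^2-d_i^2h_i(\bar r_i). \tag{18}
$$

*Step 3. Averaging the modulation.* Relations (17) and (18) give $\dot{\hat q}\simeq F(\theta,\bar q)\simeq F(\theta,\hat q)$, where
$$
F_i^x=-d_i^2\frac{\alpha_i\nabla_iJ}{r_i},\qquad
F_i^r=c_i\chi_i\sum_jd_j^2\frac{\alpha_j(\nabla_jJ)^2}{r_j}-d_i^2h_i(r_i).
$$
By Assumption 1, $\langle F\rangle$ is the right-hand side of (7). The function $H(\theta,q)=\int_0^\theta\big(F(\vartheta,q)-\langle F\rangle(q)\big)d\vartheta$ is $C^1$ and periodic in $\theta$. Since $\dot{\hat q}=O(1)$,
$$
F(\theta,\hat q)-\langle F\rangle(\hat q)=\lambda^{-1}\Big(\frac d{dt}H(\theta,\hat q)-\partial_qH\,\dot{\hat q}\Big)\simeq0 .
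$$
Consequently,
$$
\hat q(t)-q(t)=\int_{t_0}^t\big(\langle F\rangle(\hat q)-\langle F\rangle(q)\big)\,dt'+O(\lambda^{-1}).
$$
Gronwall's inequality yields $\|\bar q-q\|\le C/\lambda$ on $I$. For large $\lambda$ this is less than $\rho_0$, so $I=[t_0,t_0+T]$. This proves statement 1.

*Step 4. Practical stability.* Let $\mathcal L$ be the connected component containing $x^*$ of $\{J\le J(x^*)+\eta\}$, where $\eta>0$ is such that $\mathcal L$ is compact. Put
$$
\mathcal S=\mathcal L\times[r_-,r_+]^n,\qquad 0<r_-<\sqrt\epsilon,\qquad r_+>\big(\epsilon+\max_{\mathcal L}\|\nabla J\|^2\big)^{1/2}.
$$
By Assumption 2, these sets form a neighborhood base of $q^*$. They are forward invariant for (7), because $J$ is nonincreasing and $\dot r_i=\beta_i\big((\nabla_iJ)^2+\epsilon-r_i^2\big)/(2r_i)$.

On $\mathcal S$ we have $\dot J\le-\min_i\alpha_i\,\|\nabla J\|^2/r_+$. LaSalle's principle gives $x\to x^*$, and then (1) gives $v\to0$. Thus $q^*$ is asymptotically stable for (7), and attracts the compact set $\mathcal S$ uniformly.

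Given $B_\rho(q^*)\subset\mathcal S$, choose $T$ such that all solutions of (7) starting in $\mathcal S$ lie in $B_{\rho/2}(q^*)$ after time $T$. Apply statement 1 with horizon $2T$, taking $\omega$ so large that the error is at most $\rho/2$. Then $\bar q$ stays within $\rho/2$ of $\mathcal S$ on $[t_0,t_0+T]$ and lies in $B_\rho(q^*)$ on $[t_0+T,t_0+2T]$.

Restarting at the times $t_0+jT$ shows that $\bar q(t)\in B_\rho(q^*)$ for all $t\ge t_0+T$. This gives practical uniform boundedness and attractivity. Taking $\mathcal S$ small gives practical uniform stability, which proves statement 2.

*Step 5. Estimate for all times.* The Jacobian of (7) at $q^*$ is block diagonal, with Hurwitz blocks $-\epsilon^{-1/2}\operatorname{diag}(\alpha_i)\nabla^2J(x^*)$ and $-\operatorname{diag}(\beta_i)$. The flow of (7) is $C^1$. Hence, for some $\tau>0$, its time-$\tau$ map has Lipschitz constant at most $1/2$ on a ball $B_\rho(q^*)\subset\mathcal S$.

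By Step 4, both $q$ and $\bar q$ remain in this ball after a time $t_0+T$. Let $E_j$ be their distance at time $t_0+T+j\tau$. Statement 1 gives
$$
E_0\le C\omega^{-1/2},\qquad E_{j+1}\le E_j/2+C\omega^{-1/2},
$$
so $E_j\le2C\omega^{-1/2}$ for all $j$. Statement 1 and the Lipschitz continuity of the flow cover the intermediate times. ∎

### C. Proof of Theorem 3

*Step 1. Elementary operations.* Put $\tau=1/M$ and omit the bars. A *move* activates one vector field for a time $\tau$. With input $\pm M$ it applies the flow of that field for time $\pm1$, and with input $\pm1$ it applies the flow for time $\pm\tau$.

Set $\sigma_0:=\tau$. With the fields $\partial/\partial x_i$, $\sigma_j\,\partial/\partial x_i$ and $y\,\partial/\partial\sigma_j$, $1\le j\le\nu$, four moves perform
$$
\sigma_j\leftarrow\sigma_j\pm\big(J(x+\sigma_{j-1}e_i)-J(x)\big) \tag{19}
$$
and leave the other variables unchanged. The moves are: shift $x_i$, add $\pm y$ to $\sigma_j$, shift back, and add $\mp y$.

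For a monomial $\nabla J^\mu=\nabla_{i_1}J\cdots\nabla_{i_l}J$, $l\ge0$, define the following block:

1. Perform (19) with the plus sign and $i=i_j$, for $j=1,\dots,l$.
2. Move $q$ along $m\sigma_lF_\mu(q)$ for unit flow time.
3. Perform (19) with the minus sign and $i=i_j$, for $j=l,\dots,1$.
4. Move $\sigma$ along $-\sigma$ for unit flow time.

A cycle consists of one block for each $\mu$, and $m$ is its total number of moves. The inputs repeat this cycle.

*Step 2. Error estimate.* We work in a compact neighborhood of the reference solution. Suppose that a block starts with $\|\sigma^{\rm old}\|\le\tau$. Then $\sigma$ and the displacement of $q$ are $O(\tau)$ throughout the block. After item 1, induction on $j$ gives
$$
\sigma_l=\tau\,\nabla J(x)^\mu+O\big(\tau^2+\|\sigma^{\rm old}\|\big).
$$
When $\sigma_j$ is updated in item 3, $\sigma_{j-1}$ has the same value as in the corresponding update of item 1, while $x$ has moved by $O(\tau)$. Since $J\in C^2$, the two increments cancel up to $O(\tau^2)$. Thus
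$$
\|\sigma^{\rm new}\|\le e^{-1}\big(\|\sigma^{\rm old}\|+C\tau^2\big).
$$
As $\sigma(0)=0$, for small $\tau$ every block starts with $\|\sigma\|\le C\tau^2\le\tau$.

A cycle therefore lasts $m\tau$ and performs an Euler step of length $m\tau$ for (12), up to an error $O(\tau^2)$. The discrete Gronwall inequality bounds the error on $[0,T]$ by $O(\tau)$. For small $\tau$, this also keeps the solution in the chosen neighborhood. ∎

### D. Proof of Theorem 4

*Step 1. A nonzero second difference.* If $G$ were affine in $p$ throughout $\mathcal W$, it would have the form (3) there, with $C^1$ coefficients. This would contradict Theorem 1. A continuous function whose second differences all vanish is affine. So there are points $w^i=(z,y,p^i)\in\mathcal W$, $i=1,2,3$, with $p^2=(p^1+p^3)/2$, and a unit vector $e$ such that
$$
\gamma:=e^\top\big(G(w^1)-2G(w^2)+G(w^3)\big)>0 .
$$

*Step 2. An ensemble of costs.* For $J\in\mathcal Q$, the variable $w=(\bar z,J(\bar x),\nabla J(\bar x))$ of (2) satisfies
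$$
\dot w=\sum_ju_jX_j(w),\qquad X_j=\big(f_j,\;p^\top f_j^x,\;f_j^x\big).
$$
Replace the $f_j$ by a basis of their span as functions on $\mathcal W$. This preserves the trajectories in $\mathcal W$ and multiplies the input bound by a fixed constant.

By linear independence, we can add finitely many points $w^4,w^5,\ldots\in\mathcal W$ so that the stacked fields $\mathbf X_j$ are linearly independent at $\mathbf w^0=(w^1,w^2,\dots)$. Each $w^i$ specifies an initial state and a cost. All copies receive the same inputs, so their joint state satisfies $\dot{\mathbf w}=\sum_ju_j\mathbf X_j(\mathbf w)$.

*Step 3. An almost conserved function.* Put $\Delta=\mathbf w-\mathbf w^0$, and define the linear functionals
$$
\xi\Delta=e^\top(\Delta z^1-2\Delta z^2+\Delta z^3),\qquad A_j=\xi\,D\mathbf X_j(\mathbf w^0).
$$
Since $f_j$ does not depend on $p$, we have $\xi\mathbf X_j(\mathbf w^0)=0$. Also $A_j\mathbf X_l(\mathbf w^0)=0$, because this number is a second difference of the affine function
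$$
p\mapsto e^\top\big(\partial_zf_j\,f_l+\partial_yf_j\;p^\top f_l^x\big).
$$
Choose linear functionals $\eta_j$ dual to the vectors $\mathbf X_j(\mathbf w^0)$, and set
$$
\Psi=\xi\Delta-\sum_j(\eta_j\Delta)(A_j\Delta).
$$
Then Taylor's formula gives
$$
D\Psi\,\mathbf X_l=\xi\mathbf X_l-\sum_j(\eta_j\mathbf X_l)(A_j\Delta)-\sum_j(\eta_j\Delta)(A_j\mathbf X_l)=O(\|\Delta\|^2). \tag{20}
$$
Indeed, $\xi\mathbf X_l$ and the first sum both equal $A_l\Delta+O(\|\Delta\|^2)$, and the last sum is $O(\|\Delta\|^2)$.

*Step 4. Comparison.* Let $\tau=8\delta/\gamma$. For small $\delta$ we have $\tau\le T$, and the tracking hypothesis gives $\Delta=O(\delta)$ on $[0,\tau]$. In particular, all copies remain in $\mathcal W$. The same hypothesis yields
$$
\xi\Delta(\tau)\ge\gamma\tau-O(\tau^2)-4\delta=4\delta-O(\delta^2).
$$
Hence $\Psi(\mathbf w(\tau))\ge\delta$ for small $\delta$. On the other hand, $\Psi(\mathbf w^0)=0$, and (20) gives $\Psi(\mathbf w(\tau))\le CM\tau\delta^2$. Therefore $M\delta^2\ge\gamma/(8C)$. ∎

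### E. Proof of Theorem 5

*Step 1. The reference trajectories separate.* By symmetry, the solutions of (1) for $J_\pm$ have $x=x^0\mp\zeta(t)e_1$ and the same $v$, where
$$
\zeta(t)=1-\exp\Big(-\int_0^t\frac{\alpha_1\,dt'}{\sqrt{v_1+\epsilon}}\Big).
$$
Since $|\nabla_1J_\pm|\le1$ along these solutions, $v_1\le\max\{v_1^0,1\}$. Thus $1-e^{-k_0t}\le\zeta(t)\le1$.

*Step 2. The measurements stay close.* Put $\xi_\pm=\bar x_\pm-x^0$. The tracking hypothesis gives
$$
\|\xi_++\xi_-\|\le2\delta,\qquad 2\zeta-2\delta\le\|\xi_+-\xi_-\|\le4 .
$$
Therefore
$$
|J_+(\bar x_+)-J_-(\bar x_-)|=\Big|\big(\tfrac12(\xi_+-\xi_-)+e_1\big)^\top(\xi_++\xi_-)\Big|\le6\delta .
$$
By Gronwall's inequality, $\|\bar z_+-\bar z_-\|\le6\delta(e^{Lt}-1)\le12\delta$ at $t=1/L$. Hence $2\zeta(1/L)-2\delta\le12\delta$, which gives (13).

*Step 3. Control-affine systems.* On a fixed small neighborhood of $(z,y)=((x^0,s^0),0)$, the right-hand side of (2) and its Lipschitz constant are $O(M)$. Take $L=CM$ with $C\ge1/T$ sufficiently large. Then both curves remain in this neighborhood until time $1/L$, and $L$ is a Lipschitz constant there. For $M\ge1$, inequality (13) and concavity give
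$$
\delta\ge\frac{1-e^{-k_0/C}}{7M}.
$$
∎
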